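# Best Sample Functionals for Multivariate Normalized Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized neural network operators of Cardaliaguet–Euvrard type, with Stancu, Kantorovich or quadrature sample functionals, approximate Lipschitz functions uniformly on a cube at speed $n^{-(1-\alpha)}$. We keep their hidden layer and ask what other sample functionals can achieve. Let the activation be a product of copies of a function $\beta$ that is smooth and positive on $[-T,T]$ and zero elsewhere. We prove that the known speed is optimal among all output weights if and only if $\alpha\le q/(q+1)$, where $q$ is the largest multiplicity of a real zero of $\widehat\beta$. For every such $\beta$, every $0<\alpha<1$ and every dimension, we find the exponent of the best speed attainable with linear sample functionals. It is $1$ for the truncated logistic and Gompertz functions. For the truncated Gaussian, with all but countably many $T$, it is $\max\{1-\alpha,\frac{1+\alpha}{3},\frac{5\alpha-1}{4}\}$.

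**2010 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A30, 42A05.

**Keywords and Phrases:** neural network approximation, sample functional, Jackson type inequality, lower bound, zeros of Fourier transforms.

## 1 Introduction

The networks studied in this article have one hidden layer and the form

$$\frac{\sum_{k} c_k\, b\left(n^{1-\alpha}\left(x-\frac kn\right)\right)}{\sum_{k} b\left(n^{1-\alpha}\left(x-\frac kn\right)\right)},\qquad x\in\mathbb R^d,\quad 0<\alpha<1. \tag{1}$$

Here $k\in\mathbb Z^d$, the $c_k$ are the output weights, and the activation $b$ is positive on a closed box and zero outside it.

Cardaliaguet and Euvrard [8] introduced the unnormalized version, with $c_k=f(k/n)$. Anastassiou obtained Jackson type inequalities for it and for (1), see [1], [2]. In [3] he replaced $f(k/n)$ by sample functionals of Stancu, Kantorovich and quadrature types. On a box, each of the three gives an error of at most $\omega_1(f,Cn^{-(1-\alpha)})$, whatever the shape of $b$. Since the centers are only $1/n$ apart, one may ask whether other sample functionals do better.

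Several related questions have been studied. De Boor and Ron [6] and Johnson [13] bound the approximation order of shift-invariant spaces on $\mathbb R^d$ through the Fourier transform of the generator. Goebbels [11] proves sharpness of error bounds for networks with free parameters, and Liu, Mao and Xu [15] prove lower bounds for fixed ReLU$^k$ layers. Bi and Deng [5] construct ridge networks that attain the optimal Sobolev rate in spite of real zeros of the transform. In statistical deconvolution, Belomestny and Goldenshluger [4] and Goldenshluger and Kim [12] study the effect of zeros lying on arithmetic progressions, and of their multiplicity. We know of no earlier determination of the best speed of (1).

We determine it for $b(x)=\beta(x_1)\cdots\beta(x_d)$, with $\beta$ smooth and positive on $[-T,T]$. Theorem 11 tells exactly when the speed of [3] cannot be improved by any output weights. Theorem 13 gives the best exponent for linear sample functionals in all cases. For Lipschitz functions on a cube, three instances are as follows.

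| $\beta$ on $[-T,T]$ | Best speed with linear sample functionals |
|---|---|
| logistic or Gompertz | $n^{-1}$ |
| constant | $n^{-\max\{1-\alpha,\ \alpha\}}$ |
| Gaussian, all but countably many $T$ | $n^{-\max\{1-\alpha,\ (1+\alpha)/3,\ (5\alpha-1)/4\}}$, within a factor $\log^2n$ |

Theorem 9 gives a lower bound for even activations that are positive and Lipschitz on a box and need not be products.

To beat the speed of [3], the weights must undo the convolution with $\beta$. The jump of $\beta$ at the end of its support limits their size, and the zeros of $\widehat\beta$ decide how large they have to be. For the Gaussian these zeros deviate slightly from an arithmetic progression, which causes a further loss. Similar dispersive losses are known for difference schemes [7] and for the Volterra operator [16].

We show that this loss is unavoidable for linear functionals by means of an $L^1$ inequality for exponential sums, Lemma 8. Its proof combines the $L^4$ argument of Fefferman [10] and Córdoba [9] with repeated truncation in the manner of de Leeuw, Kahane and Katznelson [14].

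## 2 Basics

Let $b$ be positive and Lipschitz on $B=\prod_{j=1}^d[-T_j,T_j]$ and zero outside $B$. Put $G=[-1,1]^d$ and $\|f\|_G=\sup_{x\in G}|f(x)|$. As in [3], this is the supremum over all points, and $\omega_1(f,\delta)=\sup\{|f(x)-f(y)|:\|x-y\|_\infty\le\delta\}$.

Throughout, $n$ is sufficiently large. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $b$, $d$, $\alpha$ and fixed auxiliary exponents. We write $\widehat f(z)=\int f(t)e^{-izt}dt$.

Denote the coefficient of $c_k$ in (1) by $b_k(x)=b_0(x-k/n)$, and the span of these functions on $G$ by $\mathcal S_n$. The restriction $|k_j|\le n^2$ used in [3] has no effect on $G$.

**Definition 1** *Let $\mathrm{Lip}_1$ be the class of real $f$ with $\omega_1(f,\delta)\le\delta$ for all $\delta>0$. Set*

$$\mathcal E_n=\sup_{f\in\mathrm{Lip}_1}\inf_{g\in\mathcal S_n}\|f-g\|_G,\qquad \mathcal L_n=\inf_{(\lambda_k)}\sup_{f\in\mathrm{Lip}_1}\Big\|f-\sum_k\lambda_k(f)b_k\Big\|_G,$$

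*where the $\lambda_k$ are arbitrary linear functionals on the Lipschitz functions.*

By [3], $\mathcal E_n\le\mathcal L_n\lesssim n^{-(1-\alpha)}$.

**Definition 2** *We call $b$ a smooth product if $b(x)=\beta(x_1)\cdots\beta(x_d)$, where $\beta$ is $C^\infty$ and positive on $[-T,T]$ and zero elsewhere. Let $q$ be the largest multiplicity of a real zero of $\widehat\beta$, with $q=0$ if there is none. Define real numbers $a_j$ by the formal power series identity*

$$\log\frac{\sum_{j\ge0}\beta^{(j)}(T)w^j}{\sum_{j\ge0}\beta^{(j)}(-T)w^j}=\sum_{j\ge0}a_jw^j. \tag{2}$$

*Let $p$ be the least odd $j$, and $r$ the least even $j$, with $a_j\ne0$. Either may be $\infty$.*

Thus $r=0$ means $\beta(T)\neq\beta(-T)$. For even $\beta$ we have $r=\infty$, and $p$ is the order of the first nonzero odd derivative at $T$. Lemma 6 will show that $q<\infty$.

The next lemma identifies $\mathcal L_n$, up to constants, as the smallest argument of $\omega_1$ possible in a linear Jackson type inequality.

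**Lemma 3** *Let $b$ be a smooth product, and let the superscript $(1)$ refer to $d=1$. Then $\mathcal E_n\ge\mathcal E_n^{(1)}$ and $\mathcal L_n\asymp\mathcal L_n^{(1)}$. There are operators $Q_nf=\sum_k\lambda_k(f)b_k$, each $\lambda_k(f)$ being a finite linear combination of values of $f$, such that*

$$\|Q_nf-f\|_G\le C_d\,\omega_1(f,\mathcal L_n),\qquad f\in C(G). \tag{3}$$

**Proof.** Restricting to $x_2=\dots=x_d=0$ gives $\mathcal E_n\ge\mathcal E_n^{(1)}$ and $\mathcal L_n\ge\mathcal L_n^{(1)}$.

Let $A$ be a univariate linear method with error at most $\delta=2\mathcal L_n^{(1)}$ on $\mathrm{Lip}_1$. Let $\Pi f$ be the piecewise linear interpolant on a uniform partition of $[-1,1]$ with step in $[\delta/2,\delta]$, extended by constants. Its Lipschitz constant is at most $2\omega_1(f,\delta)/\delta$. Hence $Q=A\Pi$ satisfies $\|Qf-f\|\le3\omega_1(f,\delta)$ and $\|Q\|\le7$. Apply $Q$ in each variable. Telescoping bounds the error by $3(1+7+\dots+7^{d-1})\omega_1(f,\delta)$, which proves the remaining claims. ■

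**Remark 4** For a smooth product we can therefore work with $d=1$. Put

$$L=\frac{\pi n^{1-\alpha}}{T},\qquad m=\frac{Tn^\alpha}{\pi},\qquad K=L\mathcal L_n^{(1)},\qquad K^\circ=L\mathcal E_n^{(1)}.$$

In the variable $t=Lx$ the interval is $[-L,L]$, the centers are $k/m$, and the errors of Definition 1 become $K$ and $K^\circ$. In the proofs we rescale $\beta$ to have support $[-\pi,\pi]$ and integral $1$. This does not change $p,q,r$.

Let $Y=1_{[0,\infty)}$ and $\sigma=Y-\beta*Y$. Then $\sigma$ is supported in $[-\pi,\pi]$, and

$$F-\beta*F=\sigma*F' \tag{4}$$

for locally Lipschitz $F$.

**Lemma 5** *We have $K\ge K^\circ\gtrsim1/m$. For every locally finite complex measure $R$,*

$$K\lesssim\|\sigma-\beta*R\|_1+\frac{1+|R|([-4L,4L])}{m}. \tag{5}$$

*For every bounded measurable complex function $w$ vanishing outside $[-L/5,L/5]$,*

$$\|\sigma*w\|_1\lesssim K^\circ\left(\|w\|_1+m\|\beta*w\|_1\right), \tag{6}$$

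$$|(\sigma*w)(0)|\lesssim K\left(\|w\|_\infty+m\|\beta*w\|_\infty\right). \tag{7}$$

**Proof.** The space $\mathcal S_n$ has dimension $O(mL)$. It is therefore annihilated by a nontrivial combination of evaluations at points that are $\gtrsim1/m$ apart. Applying this combination to a broken line with the signs of its coefficients gives $K^\circ\gtrsim1/m$.

Put $J_k=[k/m,(k+1)/m)$, $\bar v_k=m\int_{J_k}v$ and $V(t)=\sum_k\beta(t-k/m)$. Since $\beta$ has bounded variation, $V=m+O(1)$ and

$$\sum_k\int_{J_k}|mb_k(t)-\beta(t-s)|\,ds\lesssim\frac1m.$$

Apply this to $v$ and to $F-F(t)$. With (4) we obtain

$$F-\sum_k(\bar F_k+\bar v_k)b_k=\sigma*F'-\beta*v+O\left(\frac{\|F'\|_\infty+\|v\|_\infty}{m}\right). \tag{8}$$

Taking for $v$ the restriction of $(\operatorname{Re}R)*(F'1_{[-2L,2L]})$ to $[-2L,2L]$ proves (5).

Next let $f$ be real, $\|f\|_\infty\le1$, and $F(t)=\int_0^tf$. Suppose that $g=\sum c_kb_k$ approximates $F$ within $\epsilon\gtrsim1/m$. At $t=k/m+\pi$, the only term of $V$ that is not right-continuous is the $k$th. Thus

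$$\beta(\pi)\left(c_k-g(t+)\right)=V(t)\left(g(t)-g(t+)\right).$$

For $|k|\le2mL/3$ it follows that $|c_k-\bar F_k|\lesssim1+m\epsilon\lesssim m\epsilon$. Let $\mathcal Rf=\sum_{|k|\le2mL/3}(c_k-\bar F_k)1_{J_k}$. By (8),

$$\|\mathcal Rf\|_\infty\lesssim m\epsilon,\qquad|\sigma*f-\beta*\mathcal Rf|\lesssim\epsilon\quad\text{on }[-L/2,L/2]. \tag{9}$$

Take $\epsilon=2K^\circ$, convolve with $w$, evaluate at $0$, and take the supremum over $f$. This gives (6).

For (7), use a linear method with $\epsilon=2K$. Then $\mathcal R$ is a bounded linear operator, which we extend to complex $f$. We average over translations, as in the Marcinkiewicz–Berman argument for projections. After mollification we may assume that $w$ is continuous and supported in $I=[-L/4,L/4]$. Put $f_t(s)=1_I(s)w(s-t)$, which vanishes for $|t|>L/2$. Then

$$\int(\sigma*f_t)(t)\,dt=\frac L2(\sigma*w)(0),$$

$$\int(\beta*\mathcal Rf_t)(t)\,dt=\int_{-L}^L\mathcal R\big[1_I\cdot(\beta*w)(\cdot-y)\big](y)\,dy.$$

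The interchange is valid because $t\mapsto f_t$ is continuous into $L^\infty$. By (9), the second integral is $O(LmK\|\beta*w\|_\infty)$, and the two integrals differ by $O(LK\|w\|_\infty)$. ■

Let $D(z)=iz\widehat\beta(z)$. This is the transform of the measure $d\beta$, including its two endpoint atoms.

**Lemma 6** *Apart from finitely many, the zeros of $\widehat\beta$ are simple and form a sequence $z_k$, $|k|\ge k_0$, with an asymptotic expansion*

$$z_k\sim k+\sum_{j\ge0}\theta_jk^{-j},\qquad|k|\to\infty. \tag{10}$$

*Here $\theta_j=0$ for $j<\min(p,r)$, and $\theta_j$ is real for $j<r$. If $r<\infty$ then $\operatorname{Im}\theta_r\ne0$, and if $p<r$ then $\theta_p\ne0$. The sequence $(-1)^k/D'(z_k)$ also has an expansion in the powers $k^{-j}$, $j\ge0$.*

**Proof.** Integration by parts gives

$$D(z)=\beta(-\pi)e^{i\pi z}-\beta(\pi)e^{-i\pi z}+\int_{-\pi}^\pi\beta'(t)e^{-izt}dt. \tag{11}$$

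The integral is $O(e^{\pi|\operatorname{Im}z|}/|z|)$. The other two terms form a multiple of $\sin\pi(z-\theta_0)$, where $\theta_0=a_0/(2\pi i)$. Hence

$$|D(z)|\gtrsim e^{\pi|\operatorname{Im}z|}\quad\text{if }|z|\text{ is large and }\operatorname{dist}(z,\theta_0+\mathbb Z)\ge\tfrac14. \tag{12}$$

Rouché's theorem gives the simple zeros $z_k=k+\theta_0+o(1)$.

Let $A_\pm(w)=\sum_{j\le J}\beta^{(j)}(\pm\pi)w^j$. In any horizontal strip, further integrations by parts give

$$D(z)=e^{i\pi z}A_-(1/iz)-e^{-i\pi z}A_+(1/iz)+O(|z|^{-J-1}).$$

By (2),

$$z_k=k+\frac1{2\pi}\sum_{j\le J}a_ji^{-j-1}z_k^{-j}+O(|k|^{-J-1}).$$

Repeated substitution yields (10). If $a_0=0$, then $\theta_j$ equals $a_ji^{-j-1}/(2\pi)$ plus a real polynomial, without constant term, in the numbers $a_li^{-l-1}$, $l<j$. These numbers are real for odd $l$ and imaginary for even $l$. This proves the assertions about $\theta_j$.

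Cauchy's estimate allows us to differentiate the expansion of $D$. Since $(-1)^kD'(z_k)$ has a nonzero limit, the last assertion follows. ■

As these expansions hold to every order, we may take differences in $k$ term by term.

**Remark 7** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We need two facts about trigonometric sums.

I) Let $(c_k)$ be supported in $[N/2,3N]$, with $|c_k|\le1$ and $|c_{k+1}-c_k|\le S/N$ for all $k$. Then

$$\Big\|\sum c_ke^{ikx}\Big\|_{L^1(\mathbb T)}\lesssim\min(N,S)^{1/2}. \tag{13}$$

The bound $N^{1/2}$ follows from Parseval's identity and needs no condition on the differences. The bound $S^{1/2}$ is the Carlson–Beurling inequality: apply Cauchy–Schwarz on $|x|\le S/N$ and, after summation by parts, on the complement.

II) Suppose that $r>0$ and $N$ is large. Put

$$u(t)=\sum_{N/2\le k\le2N}c_ke^{iz_kt},\qquad U(s,x)=\sum_{N/2\le k\le 2N}c_ke^{i(z_k-k)s}e^{ikx}.$$

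For every interval $J$ of length $2\pi$ and every $s\in J$,

$$\int_J|u|\asymp\|U(s,\cdot)\|_{L^1(\mathbb T)}. \tag{14}$$

Indeed, $u(t)=U(t,t)$ and $|z_k-k|\lesssim1/N$. Parseval's identity gives

$$\int_J|U(t,t)-U(s,t)|\,dt\le\int_J\|\partial_yU(y,\cdot)\|_1\,dy\lesssim N^{-1/2}\max_k|c_ke^{i(z_k-k)s}|\lesssim N^{-1/2}\|U(s,\cdot)\|_1.$$

Both facts also hold for blocks of negative $k$.

**Lemma 8** *Let $N$ be large and $\kappa\gtrsim1/N$. Let $\varphi\in C^4[N/4,3N]$ be real, with $|\varphi''|\asymp\kappa$, $|\varphi'''|\lesssim\kappa/N$ and $|\varphi^{(4)}|\lesssim\kappa/N^2$. Then, for all complex $\xi_k$,*

$$\Big|\sum_{N\le k\le2N}\xi_k\Big|\lesssim N^{1/2}\log^2N\int_0^1\int_{\mathbb T}\Big|\sum_{N\le k\le2N}\xi_ke^{i(kx+y\varphi(k))}\Big|\,dx\,dy. \tag{15}$$

*The constant depends only on those in the hypotheses.*

**Proof.** Give $\Omega=[0,1]\times\mathbb T$ normalized measure, so that the functions $e_k=e^{i(kx+y\varphi(k))}$ are orthonormal. Put $\ell=\log N$. It suffices to find $g$ with $\|g\|_\infty\lesssim N^{1/2}\ell^2$ and $\langle g,e_k\rangle=1$ for $N\le k\le2N$.

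*Step 1: wave packets.* Let $H=\lceil\kappa^{-1/2}\rceil\lesssim N^{1/2}$. Fix a real $\vartheta\in C_c^\infty(-1,1)$ with $\sum_j\vartheta(\cdot-j)^2=1$. Consider pairs $P=(j,l)\in\mathbb Z\times(\mathbb Z/2H\mathbb Z)$ with $N/2\le jH\le5N/2$. Let $|P-P'|$ be the larger of the two coordinate distances. Put $x_l=\pi l/H$, $v_j=\varphi'(jH)$, and

$$\Phi_P=\frac1H\sum_k\vartheta(k/H-j)e^{-ikx_l}e_k,\qquad W_P=\left(1+H\|x-x_l+yv_j\|\right)^{-2},$$

where $\|\cdot\|$ is the distance to $2\pi\mathbb Z$. For an array $c=(c_P)$ and a function $g$ on $\Omega$, define

$$u_c=\sum_Pc_P\Phi_P,\qquad(\mathcal Ag)_P=\frac H2\langle g,\Phi_P\rangle.$$

Summing first over $l$ and then over $j$ shows that

$$\langle u_{\mathcal Ag},e_k\rangle=\langle g,e_k\rangle,\qquad N\le k\le2N. \tag{16}$$

We claim that, on $\mathbb R\times\mathbb T$,

$$|\Phi_P|\lesssim(1+|y|)^4W_P^2,\qquad\iint\frac{W_PW_{P'}}{(1+|y|)^4}\lesssim\frac1H\left(\frac1{1+|P-P'|}+\frac1H\right). \tag{17}$$

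Both are trivial if $H=1$, so we may assume $\kappa\asymp H^{-2}$. On $|k-jH|\le H$, the derivative of order $\nu$ of $\varphi(k)-v_jk$ is $O(H^{-\nu})$ for $1\le\nu\le4$. Four summations by parts give the first bound.

For the second, the $x$-integral of $W_PW_{P'}$ is at most $C/H$ times

$$\left(1+H\|x_l-x_{l'}-y(v_j-v_{j'})\|\right)^{-2}.$$

This settles $j=j'$. If $s=|j-j'|\ge1$, then $|v_j-v_{j'}|\asymp s/H$, so the displayed function has integral $O(1/s+1/H)$ over each unit $y$-interval. That is enough unless $\rho=|P-P'|$ exceeds a large multiple of $s$. In that case the function is $O(\rho^{-2})$ for $|y|$ up to a small multiple of $\rho/s$, and the remaining $y$ contribute $O((s/\rho)^3(1/s+1/H))$ to its weighted integral. This proves (17).

*Step 2: two integral estimates.* Define

$$\|c\|_*^2=\max_{P_0,\ \rho\in\mathbb N}\ \frac1{\min(\rho,H)}\sum_{|P-P_0|\le\rho}|c_P|^2.$$

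Write $u_c=\sum_ju_j$ according to the first index. Since $\sum_lW_{(j,l)}\lesssim1$, Cauchy–Schwarz and (17) give

$$\sum_j|u_j|^2\lesssim(1+|y|)^8\sum_{P}|c_P|^2W_P.$$

Summing (17) over dyadic ranges of $|P-P'|$ gives

$$\iint\frac{W_P}{(1+|y|)^4}\sum_{P'}|c_{P'}|^2W_{P'}\lesssim\frac\ell H\|c\|_*^2.$$

From these two displays we deduce

$$\int_\Omega|u_c|^2W_P\lesssim\frac\ell H\|c\|_*^2,\qquad\int_\Omega|u_c|^4\lesssim\frac\ell H\|c\|_*^2\sum_P|c_P|^2. \tag{18}$$

For the first inequality, note that $(1+H\|x\|)^{-2}\asymp H^{-1}(F_H(x)+F_H(x+\pi/H))$, where $F_H$ is the Fejér kernel of degree $H-1$. With any translate of the latter weight, $u_j$ and $u_{j'}$ are orthogonal in $x$ when $|j-j'|\ge3$. So $|u_c|^2$ may be replaced by $C\sum|u_j|^2$.

For the second, take a Schwartz function $\chi(y)\ge1_{[0,1]}(y)$ with compactly supported transform, and expand $\iint\chi|u_c|^4$. Frequencies $k_1,\dots,k_4$ contribute only if $k_1+k_2=k_3+k_4$ and

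$$\kappa|k_1-k_3||k_1-k_4|\asymp|\varphi(k_1)+\varphi(k_2)-\varphi(k_3)-\varphi(k_4)|\lesssim1.$$

Then $(k_3,k_4)$ is within $O(H)$ of $(k_1,k_2)$ or of $(k_2,k_1)$. Hence $\iint\chi|u_c|^4\lesssim\iint\chi(\sum|u_j|^2)^2$, and (18) follows.

*Step 3: the coefficients of a function.* Put $[g]=\max_P(H\int_\Omega|g|^{4/3}W_P)^{3/4}$. We show that

$$\|\mathcal Ag\|_*\lesssim\ell^{1/4}[g]. \tag{19}$$

Let $c=\mathcal Ag$, let $P_0,\rho$ attain $\|c\|_*$, and put $\rho'=\min(\rho,H)$ and $u=\sum_{|P-P_0|\le\rho}c_P\Phi_P$. Then

$$\rho'\|c\|_*^2=\frac H2\langle g,u\rangle.$$

If $\rho\ge H$, let $\Omega'=\Omega$. Otherwise let $\Omega'$ be the part of $\Omega$ where $H\|x-x_{l_0}+yv_{j_0}\|\le C\rho$, with $C$ a large constant. In both cases $1_{\Omega'}$ is bounded by a constant times a sum of $O(\rho')$ weights $W_P$. By Hölder's inequality and (18),

$$\int_{\Omega'}|gu|\lesssim\left(\frac{\rho'}H\right)^{3/4}[g]\left(\frac{\ell\rho'}H\right)^{1/4}\|c\|_*.$$

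On $\Omega\setminus\Omega'$, each of the $O(\rho^2)$ packets in $u$ satisfies $W_P\lesssim W_{P_0}\lesssim\rho^{-2}$. The moduli of their coefficients add up to $O(\rho^{3/2}\|c\|_*)$. Thus $|u|\lesssim\|c\|_*W_{P_0}$ there, and this region contributes $O([g]\|c\|_*/H)$. This proves (19).

*Step 4: truncation.* Given $c\ne0$, split $u_c=g'+g''$, where $g''$ is the restriction of $u_c$ to the set $\{|u_c|>\lambda\|c\|_*\}$. By the first inequality in (18), $[g'']\lesssim\ell^{3/4}\lambda^{-1/2}\|c\|_*$. Choose $\lambda$ to be a large constant times $\ell^2$. Then (19) gives

$$\|\mathcal Ag''\|_*\le\tfrac12\|c\|_*.$$

Repeat with $\mathcal Ag''$ in place of $c$, and add all the resulting functions $g'$. By (16), their sum $g$ has the same products with $e_k$, $N\le k\le2N$, as the original $u_c$. Also $\|g\|_\infty\le2\lambda\|c\|_*$.

Start from $c=\mathcal A(\sum_{N/4\le k\le3N}e_k)$, for which these products equal $1$. Summation by parts gives $|c_{(j,l)}|\lesssim H(1+H\|x_l\|)^{-2}$. So each of the $O(N/H)$ values of $j$ contributes $O(H^2)$ to $\sum|c_P|^2$. Therefore $\|c\|_*^2\lesssim H^2+N\lesssim N$, as required. ■

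## 3 Main Results

Our first result needs no product structure.

**Theorem 9** *Let $b$ be positive and Lipschitz on $B$, zero outside $B$, and satisfy $b(-x)=b(x)$. Then*

$$\mathcal E_n\gtrsim n^{-\max\{1-\alpha,\ \alpha\}}. \tag{20}$$

*In particular, $\mathcal E_n\asymp\mathcal L_n\asymp n^{-(1-\alpha)}$ for $\alpha\le\frac12$.*

**Proof.** Put $h=n^{\alpha-1}$. The integral $\int b(x)e^{-i\zeta x_1}dx$ is real. It equals $\zeta^{-1}(C\sin T_1\zeta+o(1))$ as $\zeta\to\infty$, with $C>0$. Fix one of its real zeros $\zeta$, and let $f_0(x)=e^{i\zeta x_1/h}$.

For $y\in\mathbb R^d$ consider the probability measure $\mu_y=\sum_kb_0(y+k/n)\delta_{y+k/n}$ on $hB$. The number $P_y=\int\overline{f_0}\,d\mu_y$ is a ratio of Riemann sums of mesh $n^{-\alpha}$. By the choice of $\zeta$, $P_y=O(n^{-\alpha})$ uniformly in $y$.

Discrete convolution is commutative. Hence $\mu_y*b_k=\mu_{y'}*b_k$ on $\Gamma=y+y'+\mathbb Z^d/n$; this is the cross relation of blind channel identification [19]. Fix a nonzero smooth $\chi\ge0$ supported in the interior of $G$. The functional

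$$\Theta f=n^{-d}\sum_{x\in\Gamma}\chi(x)\overline{f_0(x)}\,\big((\mu_y-\mu_{y'})*f\big)(x)$$

vanishes on $\mathcal S_n$, and $|\Theta f_0|\gtrsim|P_y-P_{y'}|$. Moreover,

$$\int\chi(s+u)\overline{f_0(u)}\,d\mu_y(u)=\chi(s)P_y+O(h),$$

and likewise for $y'$. Changing the order of summation gives $|\Theta f|\lesssim(n^{-\alpha}+h)\|f\|_G$.

Take $y=(T_1h,0,\dots,0)$ and $y'=y+(\epsilon,0,\dots,0)$, and let $P'=\lim_{\epsilon\downarrow0}P_{y'}$. The shift removes the atoms on the face $u_1=T_1h$, whose total mass is $\theta\asymp n^{-\alpha}$. Thus $P_y=(1-\theta)P'+\theta e^{-i\zeta T_1}$, and $|P_y-P'|\gtrsim n^{-\alpha}$.

Consequently the real or the imaginary part of $f_0$ has distance $\gtrsim n^{-\alpha}/(n^{-\alpha}+h)$ from $\mathcal S_n$. Dividing by its Lipschitz constant $|\zeta|/h$ proves (20). ■

From now on $b$ is a smooth product. We first construct sample functionals, in the notation of Remark 4.

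**Proposition 10** *Always $K\lesssim1$. If $r=0$, then $K\lesssim L^q/m$. If $r>0$ and $1\le Z\le m$, then*

$$K\lesssim\frac1Z+\frac{L^q+\Lambda}{m}, \tag{21}$$

*where $\Lambda$ may be any of the following:*

*(a) $LZ^{1/2}$;*

*(b) $Z^r$ or $L\log n$, if $r<p$;*

*(c) $Z^{r+1/2}$, if $r<\infty$;*

*(d) $L^{1+1/(2j+2)}$, for any fixed integer $j$ with $1\le j\le p$ and $j<r$.*

**Proof.** Taking $R=0$ in (5) gives $K\lesssim1$.

Let $r=0$. Choose $0<\delta<|\theta_0|$ so that $D$ has no zeros with $0<|\operatorname{Im}z|\le\delta$. The Wiener–Pitt theorem [18] states that a finite measure without singular continuous part is invertible under convolution if its transform is bounded away from zero. Apply it to $e^{\mp\delta t}d\beta$. We get measures $E_\pm$, with $e^{\mp\delta t}E_\pm$ finite, whose transforms equal $1/D$ on $\operatorname{Im}z=\mp\delta$.

Comparing transforms gives $\beta*E_+=Y$. The residue theorem, applied against test functions, gives $E_+-E_-=1+S$. Here $S$ is a finite sum of terms $ct^\nu e^{i\zeta t}$ with $\zeta$ real and $0\le\nu<q$. Thus $R=E_+-Y$ equals $E_+$ on $(-\infty,0)$ and $E_-+S$ on $[0,\infty)$. It satisfies $\beta*R=\sigma$ and $|R|([-4L,4L])\lesssim L^q$, and (5) applies.

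Now let $r>0$. If $r<\infty$, then $r$ is even, so after reflecting $\beta$ we may assume $\operatorname{Im}z_k\asymp|k|^{-r}$ for all large $|k|$. Fix $\psi\in C_c^\infty(-1,1)$ with integral $1$, and put $\psi_Z(t)=Z\psi(Zt)$. As in [4], we invert along a shifted line. For a large $y_0$ let

$$E(t)=\frac1{2\pi}\int_{\operatorname{Im}z=-y_0}\frac{\widehat\psi(z/Z)e^{izt}}{D(z)}\,dz.$$

Then $\beta*E=Y*\psi_Z$. For a zero $z$ of $\widehat\beta$, let $X_z(t)$ be $i$ times the residue of the integrand at $z$. It satisfies $\beta*X_z=0$. By (12) we may move the contour down for $t<0$ and up for $t>0$. This gives $E=Y(1+\sum_zX_z)$.

Let $\mathcal Z_-$ be the finite set of zeros with $\operatorname{Im}z<-1/L$, and let $\mathcal Z_+$ contain the others. Put

$$R=E-Y-\sum_{\mathcal Z_-}X_z=Y\sum_{\mathcal Z_+}X_z-(1-Y)\sum_{\mathcal Z_-}X_z.$$

Then $\|\sigma-\beta*R\|_1=\|Y-Y*\psi_Z\|_1\lesssim1/Z$. It remains to bound $\int_{-4L}^{4L}|R|$.

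A smooth dyadic partition in $k$ splits $R$ into blocks $R_N$, with $N/2\le\pm k\le2N$ and $N$ large, and terms coming from a fixed finite set of zeros. In that finite set, a nonreal zero contributes $O(1)$ and a real zero $O(L^q)$, uniformly in $Z$.

The coefficients $(-1)^k\widehat\psi(z_k/Z)/D'(z_k)$ in a block are $O((1+N/Z)^{-A})$ for any fixed $A$. Their differences satisfy the same bound divided by $N$. The sign $(-1)^k$ only translates $x$ in (13). Let $J$ be an interval of length $2\pi$ in $[0,5L]$ or $[-5L,0]$, and let $s\in J$. By (13) and (14),

$$\int_J|R_N|\lesssim(1+N/Z)^{-A}e^{-c|s|N^{-r}}N^{1/2}, \tag{22}$$

where the exponential is omitted if $r=\infty$. If the whole block lies in $\mathcal Z_+$, then for every fixed positive integer $j\le\min(p,r)$ we also have

$$\int_J|R_N|\lesssim(1+N/Z)^{-A}e^{-c|s|N^{-r}}\left(1+|s|N^{-j}\right)^{1/2}, \tag{23}$$

because the differences of $z_k-k$ are $O(N^{-j-1})$.

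Summing (22) over $J$ and dyadic $N$ gives (a) and (c). If $r<\infty$, all blocks lie in $\mathcal Z_+$, and for $r<p$ estimate (23) with $j=r$ gives (b).

For (d), put $N_1=L^{1/(j+1)}$. The blocks with $N>N_1$ lie in $\mathcal Z_+$ also when $r=\infty$, since $\operatorname{Im}z_k$ then decays faster than every power. The total is at most a constant times

$$\sum_{N\le N_1}LN^{1/2}+\sum_{N>N_1}\frac{L+L^{3/2}N^{-j/2}}{1+N/Z}\lesssim L^{1+1/(2j+2)}+L\log n.$$

The last term is absorbed by the first, and (5) yields (21). ■

We can now say exactly when the speed of [3] is optimal.

**Theorem 11** *Let $b$ be a smooth product, and put $\gamma_0=\max\{1-\alpha,\ 1-q(1-\alpha)\}$. Then $\mathcal E_n\gtrsim n^{-\gamma_0}$, and the following hold.*

*(i) If $\alpha\le\frac q{q+1}$, then $\mathcal E_n\asymp\mathcal L_n\asymp n^{-(1-\alpha)}$.*

*(ii) If $\alpha>\frac q{q+1}$, then $\mathcal E_n\le\mathcal L_n=o(n^{-(1-\alpha)})$.*

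*(iii) If $\beta(T)\ne\beta(-T)$, or $q\ge2$, or $\beta$ is constant on $[-T,T]$, then $\mathcal E_n\asymp\mathcal L_n\asymp n^{-\gamma_0}$ for every $\alpha$.*

**Proof.** By Lemma 3, the lower bound follows from

$$K^\circ\gtrsim\min\{1,L^q/m\}.$$

For $q=0$ this is in Lemma 5. Otherwise let $z$ be a real zero of multiplicity $q$, and let $\tau=L/5$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and put

$$w(t)=e^{izt}\chi(t/\tau). \tag{24}$$

By (4), $\sigma*w=e^{izt}/(iz)$ for $|t|\le\tau/2-\pi$. By Taylor's formula,

$$(\beta*w)(t)=e^{izt}\int\beta(s)e^{-izs}\chi\left(\frac{t-s}\tau\right)ds=O(\tau^{-q}).$$

Now (6) gives $K^\circ\gtrsim(1+mL^{-q})^{-1}$. This proves the lower bound and (i).

For (ii) we need $K\to0$, given that $L^q/m\to0$. If $q=0$, Wiener's Tauberian theorem says that $\beta*L^1$ is dense in $L^1$, and (5) applies. If $q\ge1$ and $r=0$, use $K\lesssim L^q/m$. If $q\ge1$ and $r>0$, use Proposition 10(a) with $Z$ fixed and arbitrarily large.

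For (iii) it suffices to show $K\lesssim L^q/m$. This is known for $r=0$. For $r>0$ and $q\ge2$, use Proposition 10(d) with $j=1$ and $Z=m$. For constant $\beta$ we have $q=1$, and we take $R=2\pi\sum_{j\ge0}\delta_{(2j+1)\pi}-Y$ in (5). ■

The constant case shows that (20) is sharp for every $\alpha$.

**Corollary 12** *(to Theorem 11) Let $b$ be a smooth product with $\beta$ monotone and nonconstant on $[-T,T]$, for example the truncated logistic or Gompertz function. Then, for every $0<\alpha<1$,*

$$\mathcal E_n\asymp\mathcal L_n\asymp\frac1n,\qquad\|Q_nf-f\|_G\lesssim\omega_1\left(f,\frac1n\right).$$

**Proof.** Clearly $r=0$. That $q=0$ goes back to Pólya [17]. If $\beta$ increases and $z\ne0$ is real, the strict triangle inequality in (11) gives

$$|D(z)|>\beta(\pi)-\beta(-\pi)-\int_{-\pi}^\pi\beta'=0.$$

The decreasing case is symmetric. Apply Theorem 11(iii) and (3). ■

Next we find the exponent for every smooth product. We use the convention $1/\infty=0$.

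**Theorem 13** *Let $b$ be a smooth product. Put $\gamma=\min\{\gamma_0,\gamma_1\}$, where*

$$\gamma_1=\begin{cases}\max\left\{1-\alpha+\dfrac\alpha{r+1},\ \alpha\right\},&r\le p,\\[3mm]\max\left\{1-\alpha+\dfrac{2\alpha}{2r+3},\ \dfrac{1+\alpha}3,\ \alpha-\dfrac{1-\alpha}{2p+2}\right\},&p<r.\end{cases}$$

*Then*

$$\mathcal L_n=n^{-\gamma+o(1)}. \tag{25}$$

*If $r\le p$, the same holds for $\mathcal E_n$. If $r<\infty$, or if $p<\infty$ and $q\ge1$, then*

$$\frac{n^{-\gamma}}{\log^2n}\lesssim\mathcal L_n\lesssim n^{-\gamma}\log n, \tag{26}$$

*and the logarithm on the right can be omitted when $p<r$.*

**Proof.** For $r=0$ we have $\gamma_1=1$, and Theorem 11 applies. Let $r>0$, and define

$$\Xi(r')=\begin{cases}\min\{m^{-1/(r'+1)},\ L/m\},&r\le p,\\\min\{m^{-2/(2r'+3)},\ (L/m)^{2/3},\ L^{1+1/(2p+2)}/m\},&p<r.\end{cases}$$

Then $\Xi(r)/L\asymp n^{-\gamma_1}$ and $\min\{1,L^q/m\}/L\asymp n^{-\gamma_0}$.

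*Upper bounds.* Combine $K\lesssim1$ with Proposition 10 as follows.

- If $r<p$, use (b) with $Z=m^{1/(r+1)}$ and with $Z=m$.
- If $p<r$, use (d) with $j=p$ and $Z=m$. Also use (a) with $Z=(m/L)^{2/3}$ when $m\ge L$, and (c) with $Z=m^{2/(2r+3)}$ when $r<\infty$.
- If $p=r=\infty$, use (d) with $Z=m$ and arbitrarily large $j$.

This gives $K\lesssim\min\{1,L^q/m\}+\Xi(r)$, up to a factor $\log n$ in the first case and $n^\epsilon$, for any $\epsilon>0$, in the third.

For the lower bounds let $r'=r$ if $r$ is finite. Otherwise let $r'$ be any large fixed integer. In both cases $|\operatorname{Im}z_k|\lesssim|k|^{-r'}$.

*Lower bound for $r\le p$.* Let $N=\lceil m^{1/(r'+1)}\rceil$. Use (24) with $z=z_N$ and $\tau=\min\{L/5,N^{r'}\}$. Then $|e^{izt}|\asymp1$ for $|t|\le\tau+\pi$, so $\|w\|_1\lesssim\tau$ and $\|\sigma*w\|_1\gtrsim\tau/N$. One integration by parts gives

$$(\beta*w)(t)=e^{izt}\int e^{-izs}\beta(s)\left[\chi\left(\frac{t-s}\tau\right)-\chi\left(\frac t\tau\right)\right]ds=O\left(\frac1{N\tau}\right).$$

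By (6),

$$K^\circ\gtrsim\min\{1/N,\ \tau/m\}\gtrsim\Xi(r'). \tag{27}$$

*Lower bound for $p<r$.* Put $N=\min\{1/\Xi(r'),L^{1/(p+1)}\}$. Let $\tau$ be the largest multiple of $2\pi$ not exceeding $\min\{L/5,N^{r'}\}$. Then $N\to\infty$ and $\tau\gtrsim N^{p+1}$. By Lemma 6,

$$z_k=k+\varepsilon(k)+\delta_k,\qquad\varepsilon(k)=\sum_{p\le j<r'}\theta_jk^{-j},\qquad|\delta_k|+k|\delta_{k+1}-\delta_k|\lesssim k^{-r'}.$$

Here $\varepsilon$ is real and $\theta_p\ne0$. Lemma 8 therefore applies to $\varphi=\pm\tau\varepsilon$, with $\kappa=\tau N^{-p-2}$.

For $|s|\le\tau$, cut off the sequence $e^{-is\delta_k}$ smoothly to $[N/2,3N]$, leaving it unchanged on $[N,2N]$. By (13), the result is a uniformly bounded Fourier multiplier on $L^1(\mathbb T)$. Combining this with (15) and (14), we obtain

$$\Big|\sum_{N\le k\le2N}c_k\Big|\lesssim\frac{N^{1/2}\log^2N}\tau\int_I\Big|\sum_{N\le k\le2N}c_ke^{-iz_ks}\Big|\,ds$$

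for both $I=[-\tau,0]$ and $I=[0,\tau]$. By the Hahn–Banach theorem there is a function $g$, with $|g|\le1$ and support in $[-\tau,\tau]$, such that

$$\int_{-\tau}^0g(s)e^{-iz_ks}ds=M=-\int_0^\tau g(s)e^{-iz_ks}ds,\qquad N\le k\le2N, \tag{28}$$

where $M\asymp\tau N^{-1/2}\log^{-2}N$.

Fix a nonzero $\eta\ge0$ in $C_c^\infty(1,2)$, and set

$$u(t)=\sum_k\eta(k/N)e^{iz_kt},\qquad F=(Yu)*g,\qquad w=F'.$$

Clearly $F=0$ for $t\le-\tau$. By (28), also $F=0$ for $t\ge\tau$, and $F(0)=M\sum\eta(k/N)\asymp MN$. By (13) and (14),

$$\|w\|_\infty\le|u(0)|+\int_0^{2\tau}|u'|\lesssim\tau N^{3/2},\qquad\int_0^{2\pi}|u|\lesssim1.$$

Since $\beta*u=0$, both $\beta*(Yu)$ and its derivative $d\beta*(Yu)$ vanish outside $[-\pi,\pi]$. Their $L^1$ norms are thus $O(\int_0^{2\pi}|u|)=O(1)$. It follows that $\beta*F$ and $\beta*w$ are uniformly bounded. By (4), $(\sigma*w)(0)=F(0)+O(1)$. Now (7) gives

$$K\log^2N\gtrsim\frac{\tau N^{1/2}}{\tau N^{3/2}+m}\asymp\min\left\{\frac1N,\ \frac{N^{r'+1/2}}m,\ \frac{LN^{1/2}}m\right\}.$$

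If $N=1/\Xi(r')$, the minimum is $1/N$. If $N=L^{1/(p+1)}$, then $N^{r'}\ge L$, and the first and third terms are at least $\Xi(r')$. In either case

$$K\gtrsim\Xi(r')/\log^2n. \tag{29}$$

*Conclusion.* Combine (27) and (29) with Theorem 11 and Lemma 3, letting $r'\to\infty$ if $r=\infty$. This proves (25), the assertion about $\mathcal E_n$, and (26) for $r<\infty$.

It remains to prove the lower bound in (26) when $p<r=\infty$ and $q\ge1$. For $\alpha\le\frac12$ it follows from Theorem 11(i). For $\alpha>\frac12$ we have $\Xi(r')\asymp\Xi(\infty)$ once $r'$ is large, and (29) applies. ■

**Corollary 14** *(to Theorem 13) Let $b$ be a smooth product. Suppose that $\beta$ is even, $\beta'(T)\ne0$, and the real zeros of $\widehat\beta$ are simple. Then $n^{-\gamma}\log^{-2}n\lesssim\mathcal L_n\lesssim n^{-\gamma}$, where*

$$\gamma=\begin{cases}1-\alpha,&0<\alpha\le\frac12,\\[1mm]\frac{1+\alpha}3,&\frac12\le\alpha\le\frac7{11},\\[1mm]\frac{5\alpha-1}4,&\frac7{11}\le\alpha<1.\end{cases} \tag{30}$$

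*The hypotheses hold for $\beta(x)=e^{-x^2}$ on $[-T,T]$, for all but countably many $T>0$.*

**Proof.** A real zero exists by the proof of Theorem 9. So $q=1$, $p=1$ and $r=\infty$, and Theorem 13 gives (30).

For the Gaussian, integration by parts gives

$$\widehat\beta{}'(z)=e^{-T^2}\sin Tz-\frac z2\,\widehat\beta(z).$$

A multiple real zero must therefore be $\pi k/T$ for an integer $k$ with $\int_{-1}^1e^{-T^2s^2}\cos\pi ks\,ds=0$. For each $k$ this integral is analytic in $T$ and positive for large $T$. Hence only countably many $T$ are excluded. ■

**Note 15** *For every $\alpha<1$ there is a smooth product for which no output weights improve the speed of [3].* Fix $J$ with $J/(J+1)\ge\alpha$. On $[-1,1]$ take $\beta(t)=1+\operatorname{Re}(P(t)e^{i\zeta t})$, with $P$ a complex polynomial of degree less than $J$. The conditions $\widehat\beta^{(j)}(\zeta)=0$, $j<J$, form a real-linear system for $P$. As $\zeta\to\infty$, its matrix tends to a nonsingular one, given by the Gram matrix of the monomials, and its right side tends to zero. So for large real $\zeta$ there is a solution with $\beta>0$. Then $q\ge J$, and Theorem 11(i) applies.

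**Note 16** Our lower bounds use the positivity of $b$ on the closed box, which is the standing assumption of [3]. They do not cover activations that vanish on the boundary, such as the hat function. The improved sample functionals are in general signed and nonlocal. When $p<r$, $q\le1$ and $\alpha>q/(q+1)$, we have determined the exponent of $\mathcal L_n$ but not that of $\mathcal E_n$, because (29) uses linearity.
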